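\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathrm{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[1]{|#1\rangle\langle #1|}
\newcommand{\DHyp}[3]{\mathrm{D}_{\mathrm{H}}^{#3}\left(#1\,\middle\|\,#2\right)}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\begin{document}
\title{One-shot entanglement assisted classical communication with limited entanglement: The worst-case trade-off between rate and Schmidt rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

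\begin{abstract}
The position-based protocol of Anshu, Jain and Warsi communicates at a nearly optimal rate over one use of a quantum channel, but it needs a separate entangled state for each message. For finite dimensional channels with input dimension $d$, we achieve the same rate, with excess error $O(\delta)$, using $O(\log(2d/\delta)\log\log(4/\delta))$ ebits. The best earlier bound we know of is of order $\delta^{-2}\log(d/\delta)$. We then determine the worst-case gap between the Matthews--Wehner converse and the rate achievable with Schmidt rank $D$, over all channels of input dimension at most $d$. The answer holds for every $D$, up to an additive constant that depends only on the error parameters. With these parameters fixed and $d$ large, the gap is bounded exactly when $(1+\Omega(1))\log d$ ebits are available, and it is $2\log\log\log d+O(1)$ for $\log d$ ebits. If the shared state must be maximally entangled, of any rank, the worst-case gap is $\log\log d+O(1)$.
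\end{abstract}

\section{Introduction}

Entanglement shared between a sender (Alice) and a receiver (Bob) increases the amount of classical information that a noisy quantum channel can carry. For many independent uses of the channel, the optimal rate is attained with at most $\log d$ ebits per use, where $d$ is the input dimension \cite{BSST}. For a single use the optimal rate is also known quite precisely, but the protocols that attain it need more entanglement. We ask how much of this is necessary.

Let $\cN_{A\to B}$ be a channel with $|A|=d$, and let $A'\equiv A$. The hypothesis testing divergence is $\DHyp{\rho}{\sigma}{\eps}=-\log\min\{\Tr(T\sigma):0\le T\le \id,\ \Tr(T\rho)\ge1-\eps\}$. Maximizing over pure states $\psi_{AA'}$, define
\begin{align*}
J^\eps(\cN)&=\max_{\psi}\ \DHyp{\cN(\psi_{AA'})}{\cN(\psi_A)\otimes\psi_{A'}}{\eps},\\
I^\eps(\cN)&=\max_{\psi}\min_{\sigma_B}\ \DHyp{\cN(\psi_{AA'})}{\sigma_B\otimes\psi_{A'}}{\eps}\ \le\ J^\eps(\cN).
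\end{align*}
An $(M,\eps)$ code sends each of $M$ messages with error probability at most $\eps$. Matthews and Wehner \cite[Theorem 18]{MW} proved that every entanglement assisted $(M,\eps)$ code has $\log M\le I^\eps(\cN)$. The main theorem of Anshu, Jain and Warsi \cite[Theorem 1]{AJW} nearly matches this. In our notation, which does not square the error parameters, it gives a code with error $4(\sqrt\eps+\sqrt\delta)^2$ whenever $\log M\le J^\eps(\cN)-\log\frac1\delta$. Cheng \cite[Theorem 2]{Cheng} lowered the error to $\eps+\delta$. Both protocols use $M$ copies of $\psi_{AA'}$. Anshu and Jain \cite{AJ} reduced the cost to order $\delta^{-2}\log(d/\delta)$ ebits for excess error $\delta$.

\head{Reducing the entanglement:} We count ebits by the logarithm of the Schmidt rank of the shared state, and shared randomness is not free. Our first result is proved in Section \ref{sec:ptop}.

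\begin{theorem}\label{thm:main}
Let $\cN$ be a channel with input dimension $d$, and let $\eps\in[0,1)$, $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] Fix $\eta\in(0,1]$. If $\log M\le J^\eps(\cN)-\log\frac1\delta$, there is an $(M,\eps+(1+\eta)\delta)$ code that uses
$$O_\eta\Big(\log\frac{2d}{\delta}\cdot\log\log\frac4\delta\Big)\ \text{ebits}.$$
\item[(b)] Let $\ell=\log(d/\delta^2)+6$, and let $t\ge1$ be an integer. If
$$\log M\le I^\eps(\cN)-\log\frac1\delta-\log\Big(1+\frac{\ell}{t}\Big)-3,$$
there is an $(M,\eps+\delta)$ code that uses at most $\ell+t$ ebits.
\end{enumerate}
\end{theorem}

Part (a) implies the theorem of \cite{AJW}, and it comes within $\eta\delta$ of the error $\eps+\delta$ of \cite{Cheng}. Compared with \cite{AJ}, the dependence of the entanglement on $\delta$ is exponentially smaller. Part (b), with $t=\lceil\ell\rceil$, comes within $\log\frac1\delta+4$ bits of the converse using about $2\log(d/\delta^2)$ ebits.

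\head{Outline of the protocol:} Alice can apply any unitary that commutes with her marginal of the shared state, and Bob can undo it. A random such unitary hides everything from Bob except the eigenspace in which the state lies. The label of this eigenspace may be correlated with the channel output, which causes a loss in rate. We attach an auxiliary state whose spectrum is a geometric ladder. After a small rounding of $\psi$, the label of a joint eigenspace is a sum $j+k$, where $j$ comes from $\psi$ and $k$ from the ladder. The ladder does not have to hide $j$ up to error $\delta$. It is enough that $j+k$ reveals $O(1)$ bits about $j$, and a short ladder achieves this.

\head{The trade-off:} Let $C_D^\eps(\cN)$ be the largest $\log M$ over $(M,\eps)$ codes of Schmidt rank at most $D$. With $\log^+x=\max\{\log x,0\}$, define
$$\Delta(d,D)=\log\left[\frac dD+\log^2\left(2+\frac{\log d}{1+\log^+(D/d)}\right)\right].$$

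\begin{theorem}\label{thm:tradeoff}
Let $d\ge2$ and $D\ge1$ be integers, and let $\eps\in[0,1)$.
\begin{enumerate}
\item[(a)] For every $\delta\in(0,1-\eps)$ and every channel of input dimension at most $d$,
$$C_D^{\eps+\delta}(\cN)\ge I^\eps(\cN)-\Delta(d,D)-O\big(\log\tfrac2\delta\big).$$
\item[(b)] There is a channel of input dimension at most $d$ with
$$C_D^{\eps}(\cN)\le I^0(\cN)-\Delta(d,D)+O_\eps(1).$$
\end{enumerate}
\end{theorem}

Since $I^0\le I^\eps$, the worst-case value of $I^\eps-C_D^{\eps+\delta}$ is $\Delta(d,D)+O_{\eps,\delta}(1)$. For large $d$, this is bounded if and only if $\log D\ge(1+\Omega(1))\log d$. At $D=d$ it is $2\log\log\log d+O_{\eps,\delta}(1)$. So a shared state as large as the channel input does not always suffice to reach the converse within a constant.

\head{Maximally entangled states:} Let $C^\eps_{\mathrm{ME}}(\cN)$ be the largest $\log M$ over $(M,\eps)$ codes whose shared state is maximally entangled, of arbitrary rank.

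\begin{theorem}\label{thm:mes}
Both parts of Theorem \ref{thm:tradeoff} hold with $C_{\mathrm{ME}}$ in place of $C_D$ and $\log\log d$ in place of $\Delta(d,D)$.
\end{theorem}

In particular, no number of EPR pairs can replace the state used in Theorem \ref{thm:main}. Theorems \ref{thm:tradeoff} and \ref{thm:mes} also hold with $J$ in place of $I$, because $J^0\ge I^0$ and, by \cite{Cheng,MW}, $I^{\eps+\delta/2}\ge J^\eps-\log\frac2\delta$. Their parts (a) are proved in Section \ref{sec:limited} and their parts (b) in Section \ref{sec:converse}.

\subsection*{Comparison to previous works}

The closest work is \cite[Appendix E.1]{AJ}. It flattens the spectrum of $\psi$ with an embezzling state \cite{vDH}, using $\frac1{\delta_1}\log\frac{d}{\gamma\delta_1}$ entangled qubits and $4\log d$ shared random bits. Its error contains the terms $20\sqrt{\delta_1}+4\gamma^{1/4}$, which gives the cost quoted above. For fixed error this is already $O(\log d)$. What we add is the improved dependence on the error, the optimal leading constant, and the matching lower bounds. Anshu and Jain ask whether embezzlement can be avoided in their method, with a view to saving entanglement. Our auxiliary state is a discretized segment of the state in \cite{vDH}, but we never use it to approximate another state.

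The one-shot protocols of \cite{DH,DTW} need little entanglement, but their rates are expressed through quantities that are not known to match the converse. The error exponent bounds of Cheng and Liu \cite{CL} concern unlimited entanglement. We do not improve the rates known in that setting.

Several ingredients come from earlier work. The block Weyl encoding is from \cite{HDW}, in the one-shot form of \cite{DTW}, and the decoder analysis is from \cite{Cheng}. Combining a ladder with level-preserving unitaries resembles \cite{Aberg}. Restricting to flat parts of a spectrum appears in \cite{BCR,LY,OB}, so Theorem \ref{thm:mes}(a) follows known lines, and part (b) shows that its loss is necessary. EPR pairs are known to be insufficient for some channel simulation tasks \cite{BDHSW}. The channels in Section \ref{sec:converse} perform an announced random measurement on part of their input, an idea also found in the retrocorrectable channels of \cite{BDSS}.

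\section{Preliminaries}

All Hilbert spaces are finite dimensional and logarithms are to base $2$. Implied constants are absolute unless a subscript says otherwise. A \emph{test} is an operator $0\le T\le\id$. For a vector $\chi$, not necessarily normalized, $\chi_X$ is the marginal of $\ketbra{\chi}$ on $X$. Conjugating a register by a uniformly random Heisenberg--Weyl operator replaces it by the maximally mixed state.

\begin{definition}
An \emph{$(\eps,K)$-pair} for $\cN$ is a pure state $\psi_{AA'}$ together with a test $T_{BA'}$ such that
$$\Tr\big(T\,\cN(\psi_{AA'})\big)\ge1-\eps,\qquad \Tr_{A'}(\psi_{A'}T)\le \id_B/K.$$
\end{definition}

By the minimax theorem applied to $T$ and $\sigma_B$, the largest $K$ for which an $(\eps,K)$-pair exists is $2^{I^\eps(\cN)}$. Note that $\Tr_{A'}(X_{A'}T)$ is monotone in each of the positive operators $X$ and $T$.

\begin{fact}[{\cite[Section 2, Eq.\ (5) and Fact (vii)]{Cheng}}]\label{fact:cheng}
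For $X,Y\ge0$ and any test $T$,
$$\Tr\big(X(X+Y)^{-1/2}Y(X+Y)^{-1/2}\big)\le\Tr(X(\id-T))+\Tr(YT).$$
\end{fact}

\begin{fact}[Standard inequalities]\label{fact:std}
(i) If $X_{AB}\ge0$, then $X_{AB}\le|A|\,\id_A\otimes X_B$. (ii) For a state $\rho$ and a projector $\Pi$, $\|\rho-\Pi\rho\Pi\|_1\le2\sqrt{1-\Tr(\Pi\rho)}$.
\end{fact}

\begin{lemma}[Packing]\label{lem:pack}
Let $\{(\rho_x,T_x)\}$ be a finite family of states and tests with $\Tr(T_x\rho_x)\ge1-\eps$ for all $x$. Suppose that $\E\,\Tr(T_x\rho_{x'})\le\beta$ when $x,x'$ are drawn independently from some distribution. For every $M$, there are $x_1,\dots,x_M$ whose states can be discriminated with average error at most $\eps+M\beta$. There are also $x_1,\dots,x_M$ with maximal error at most $\eps+2M\beta$.
\end{lemma}

\begin{proof}
By Fact \ref{fact:cheng}, the pretty good measurement errs on $m$ with probability at most $\eps+\sum_{m'\ne m}\Tr(T_{x_m}\rho_{x_{m'}})$. Drawing the $x_m$ independently gives the first claim.

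For the second, put $S(x,x')=\Tr(T_x\rho_{x'})+\Tr(T_{x'}\rho_x)$. Let the distribution $\pi$ minimize $\E_{\pi\times\pi}S$, with minimum $S_0\le2\beta$. First order optimality gives $\E_{x\sim\pi}S(x,x')=S_0$ for every $x'$ in the support of $\pi$. Choose $x_1,\dots,x_M$ in this support to minimize $\sum_{m<m'}S(x_m,x_{m'})$. Replacing $x_m$ by a sample from $\pi$ cannot decrease the sum. Hence $\sum_{m'\neq m}S(x_m,x_{m'})\le(M-1)S_0$ for every $m$.
\end{proof}

\begin{lemma}\label{lem:pack2}
Suppose that a distribution on a finite family of states and tests satisfies $\E\,\Tr(T_x\rho_x)\ge1-\eps$ and $\E\,T_x\le\id/K$. If $\eta>0$ and $M\le\eta^2K/2$, there are $x_1,\dots,x_M$ whose states can be discriminated with maximal error at most $\eps+2\eta$.
\end{lemma}

\begin{proof}
We may assume $\eps+\eta<1$. The event $\Tr(T_x\rho_x)\ge1-\eps-\eta$ has probability at least $\eta$. Condition on it and apply Lemma \ref{lem:pack} with $\beta=1/(\eta K)$.
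\end{proof}

For an integer $r\ge3$, we write
$$\theta=2^{1/r},\qquad c_r=\frac r{r-1},\qquad L=\lceil\log(r^2d)\rceil .$$
Let $W\ge1$ be an integer. A pure bipartite state has \emph{width $W$} if the non-zero eigenvalues of its marginals lie in $\{\lambda\theta^{-j}:j=0,\dots,rW\}$ for some $\lambda>0$.

\begin{lemma}[Rounding]\label{lem:round}
For every pure $\psi_{AA'}$ there is a pure $\phi_{AA'}$ of width $L$, with $\lambda\ge1$, such that
$$\tfrac12\|\phi-\psi\|_1\le\tfrac2r,\qquad\phi_A\le c_r\psi_A,\qquad\phi_{A'}\le c_r\psi_{A'}.$$
In particular, an $(\eps,K)$-pair $(\psi,T)$ gives an $(\eps+\frac2r,K/c_r)$-pair $(\phi,T)$.
\end{lemma}

\begin{proof}
Round each eigenvalue of $\psi_A$ down to the set $\{\theta^{-j}:0\le j\le rL\}\cup\{0\}$, keeping the Schmidt vectors. Call the resulting vector $\hat\psi$, and let $\phi$ be its normalization. The eigenvalues sent to zero sum to at most $d2^{-L}\le r^{-2}$. The others shrink by a factor of at most $\theta\le1+1/r$. Thus $1\ge\|\hat\psi\|^2\ge(1-r^{-2})/\theta\ge1/c_r$, which gives $\lambda\ge1$ and the operator inequalities. The trace distance equals the distance from the vector $\psi$ to the line through $\hat\psi$. This is at most $\big(r^{-2}+(1-\theta^{-1/2})^2\big)^{1/2}\le2/r$.
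\end{proof}

\begin{lemma}[Ladder states]\label{lem:ladder}
Let $t\geq1$ be an integer and let $\nu$ be a strictly positive distribution on $\{0,\dots,rt-1\}$. There is a pure state $\kappa_{CC'}$ whose marginal has eigenvalues proportional to $\theta^{-k}$, $0\le k<rt$, such that the $k$-th eigenspace has probability $\mu_k\in[\nu_k/c_r,\,c_r\nu_k]$. Its Schmidt rank is at most $2r^22^t\,\nu_{\max}/\nu_{\min}$.
\end{lemma}

\begin{proof}
Put $x_k=\nu_k/\nu_{\min}\geq 1$, and give the $k$-th eigenvalue multiplicity $m_k=\lceil r\theta^kx_k\rceil$. Then $rx_k\le m_k\theta^{-k}\le(r+1)x_k$, which gives the bounds on $\mu_k$. Since $\theta-1\ge(\ln2)/r$ and $r\ge3$, we have $\sum_km_k\le(r+1)x_{\max}2^t/(\theta-1)\le2r^22^tx_{\max}$.
\end{proof}

\section{Point to point channel}\label{sec:ptop}

\subsection*{Description of task}

\begin{definition}
An $(M,\eps)$ code for $\cN_{A\to B}$ consists of a shared pure state on $E_AE$, encoding channels from $E_A$ to $A$ indexed by $m\in\{1,\dots,M\}$, and a measurement on $BE$. For every $m$, the measurement must return $m$ with probability at least $1-\eps$ when $m$ is encoded. The Schmidt rank of the code is that of the shared state.
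\end{definition}

Bob's marginal $\omega_E$ does not depend on the message. By Fact \ref{fact:std}(i), each state that he receives is at most $d\,\cN(\id_A)\otimes\omega_E$. Hence a code with average success probability $p$ satisfies
\begin{equation}\label{eq:dim}
pM\le d^2 .
\end{equation}

\subsection*{An achievability protocol}

\begin{proposition}\label{prop:code}
Let $\phi_{AA'}$ have width $W$, and let $T$ be a test with $\Tr(T\cN(\phi_{AA'}))\ge1-\eps$. Let $M\ge1$.
\begin{enumerate}
\item[(i)] Suppose that $(\phi,T)$ is an $(\eps,K)$-pair. For every integer $t\ge1$ there is an
$$\big(M,\ \eps+2c_r(1+W/t)M/K\big)$$
code of Schmidt rank at most $2r^22^t\,\mathrm{rank}(\phi_A)$.
\item[(ii)] Suppose that $\Tr\big(T\,\cN(\phi_A)\otimes\phi_{A'}\big)\le\beta$, and put $h=\lceil\log\log r^2\rceil$. For every integer $b\ge3$ there is a code with $M$ messages and average error at most
$$\eps+2/r+c_r^3(1+15/b)M\beta$$
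that uses at most $\log d+(b+2h)W+O(\log r)$ ebits.
\end{enumerate}
\end{proposition}

\begin{proof}
Alice and Bob share $\Psi=\phi_{AA'}\otimes\kappa_{CC'}$, where $\kappa$ comes from Lemma \ref{lem:ladder} for a distribution $\nu$ chosen below. Alice holds $AC$. Let $A_j$ be the eigenspace of $\phi_A$ for the eigenvalue $\lambda\theta^{-j}$, with projector $\Pi_j$, and let $C_k$ be the $k$-th eigenspace of $\kappa_C$. The eigenspaces in the support of $\Psi_{AC}$ are the non-zero spaces among
$$\cH_s=\bigoplus_{j+k=s}A_j\otimes C_k,\qquad 0\le s<r(W+t).$$
Thus $\ket\Psi=\sum_s\sqrt{P(s)}\ket{\Phi_s}$, where $\Phi_s$ is maximally entangled between $\cH_s$ and its copy $\cH'_s$ in $A'C'$. Let $\tau^s_{AC}$ and $\tau^s_{A'C'}$ be the maximally mixed states on these two spaces.

Set $\mu_k=0$ outside $\{0,\dots,rt-1\}$. Let $\mu_s^+$ and $\mu^-_s$ be the maximum and minimum of $\mu_{s-j}$ over $0\le j\le rW$. Tracing out $C$ gives $P(s)\tau^s_A=\sum_j\mu_{s-j}\phi_A\Pi_j$, and similarly on Bob's side. Therefore
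\begin{equation}\label{eq:post}
P(s)\tau^s_A\le\mu_s^+\phi_A,\qquad P(s)\tau^s_{A'}\le\mu_s^+\phi_{A'},\qquad P(s)\ge\mu_s^- .
\end{equation}

\head{Encoding:} A codeword is a unitary $U=\bigoplus_s\pm U_s$, where $U_s$ is a Weyl operator on $\cH_s$, extended by the identity outside the support. Alice applies $U$, discards $C$ and sends $A$. Since $U$ commutes with $\Psi_{AC}$, its action on $\Psi$ equals that of $U^T$ on $A'C'$, with the transpose taken in the Schmidt basis. Bob therefore holds
$$\rho_U=U^T\rho\,(U^T)^\dagger,\qquad\rho=\cN(\phi_{AA'})\otimes\kappa_{C'} .$$
Choose all signs and Weyl operators independently and uniformly. The signs remove the cross terms between different $s$, so
$$\bar\rho:=\E\,\rho_U=\sum_sP(s)\,\cN(\tau^s_A)\otimes\tau^s_{A'C'} .$$

\head{Decoding:} Bob uses the measurement from Lemma \ref{lem:pack}, with tests $T_U=U^TT_0(U^T)^\dagger$ for a test $T_0$ chosen below. Every $U^T$ commutes with $\bar\rho$. Hence, for independent $U,U'$,
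$$\Tr(T_U\rho_U)=\Tr(T_0\rho),\qquad\E\,\Tr(T_U\rho_{U'})=\Tr(T_0\bar\rho).$$

\head{Probability of error in (i):} Take $\nu$ uniform and $T_0=T\otimes\id_{C'}$. Then $\Tr(T_0\rho)\ge1-\eps$. By \eqref{eq:post},
$$\Tr(T_0\bar\rho)\le\sum_s\mu_s^+\,\Tr\big(T\,\cN(\tau_A^s)\otimes\phi_{A'}\big)\le\frac{1}{K}\cdot r(W+t)\cdot\frac{c_r}{rt}.$$
Lemmas \ref{lem:pack} and \ref{lem:ladder} now give (i).

\head{Probability of error in (ii):} Take $t=(b+2h)W$ and $a_i=2^{1-i-2^i}$, so that $a_0=1$ and $a_i^2/a_{i+1}=2^{2-i}$. Divide $\{0,\dots,rt-1\}$ into $b+2h$ consecutive runs of length $rW$. Let $\nu$ be constant on each run, with heights proportional to
$$a_h,\dots,a_1,\underbrace{1,\dots,1}_{b},a_1,\dots,a_h .$$
These heights sum to at least $b$. Since $\log(1/a_h)=O(\log r)$, Lemma \ref{lem:ladder} gives the stated number of ebits.

Call $s$ \emph{good} if $rW\le s<rt$. If $s=j+k$ is not good, then $k$ lies in the first or last run. This has probability at most $2c_ra_h/b\le a_h\le r^{-2}$. Let $\Pi$ project onto the sum of the good $\cH_s'$, and take $T_0=\Pi(T\otimes\id_{C'})\Pi$. By Fact \ref{fact:std}(ii), $\Tr(T_0\rho)\ge1-\eps-2/r$.

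For good $s$, the indices $s-j$ lie in the run containing $s$ and the preceding run. Each pair of adjacent runs arises in this way for $rW$ values of $s$. By \eqref{eq:post},
$$\Tr(T_0\bar\rho)\le\beta\sum_{s\text{ good}}\frac{(\mu_s^+)^2}{\mu_s^-}\le\frac{c_r^3\beta}{b}\Big(b-1+2\sum_{i=0}^{h-1}\frac{a_i^2}{a_{i+1}}\Big)\le c_r^3\Big(1+\frac{15}b\Big)\beta .$$
Lemma \ref{lem:pack} gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) We may assume $\eps+(1+\eta)\delta<1$. Take $\psi$ and $T$ attaining $J^\eps(\cN)$, and round $\psi$ by Lemma \ref{lem:round}. Proposition \ref{prop:code}(ii) applies with $W=L$, with $\eps+2/r$ in place of $\eps$, and with $\beta=c_r^22^{-J^\eps(\cN)}$. The average error is at most
$$\eps+4/r+c_r^5(1+15/b)\delta .$$
For suitable $b=O(1/\eta)$ and $r=O(1/(\eta\delta))$, this is at most $\eps+(1+\eta/2)\delta$.

The success probability then exceeds $\eta\delta/2$, so $M\le2d^2/(\eta\delta)$ by \eqref{eq:dim}. Alice and Bob measure an additional maximally entangled state of rank $M$ and use the common outcome to shift the messages cyclically. This makes the maximal error equal to the average error. The total number of ebits is $\log d+(b+2h)L+O(\log r)+\log M$, which is within the claimed bound.

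(b) Take $r=\lceil4/\delta\rceil$, so that $5\le r\le5/\delta$ and $L\le\ell$. Round an $(\eps,K)$-pair with $K=2^{I^\eps(\cN)}$ and apply Proposition \ref{prop:code}(i). The error is at most
$$\eps+\frac2r+2c_r^2\Big(1+\frac\ell t\Big)\frac MK\le\eps+\frac\delta2+\frac{25}{64}\delta\le\eps+\delta .$$
The Schmidt rank is at most $50\,d\,2^t/\delta^2\le2^{\ell+t}$.
\end{proof}

\section{Coding with a prescribed amount of entanglement}\label{sec:limited}

\subsection*{Three reductions}

\begin{lemma}\label{lem:soft}
Let $T$ be a test and let $\{\Pi_g\}$ be orthogonal projectors summing to $\id$. Let $\alpha_g>0$ sum to $1$, and let $\eta>0$. Put $\tilde T=\sum_g\alpha_g^{-1}\Pi_gT\Pi_g$. Then $T'=\tilde T(\tilde T+\eta\id)^{-1}$ is a test that commutes with every $\Pi_g$, and
$$\frac{T}{1+\eta}\le T'\le\frac{\tilde T}{\eta}.$$
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality gives $T\le\tilde T$. The function $x/(x+\eta)$ is operator monotone. It is at most $x/\eta$ for $x\geq0$, and at least $x/(1+\eta)$ on $[0,1]$.
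\end{proof}

\begin{lemma}[Selecting a band]\label{lem:band}
Let $(\phi,T)$ be an $(\eps,K)$-pair, and let $\{\Pi_g\}$ be spectral projectors of $\phi_{A'}$ summing to $\id$. Let $\alpha_g,\eta$ be as above, with $\eps+2\eta<1$. Then, for some $g$, the normalization $\phi^g$ of $\Pi_g\ket\phi$ belongs to an $(\eps+2\eta,\ \eta^2\alpha_g^2K)$-pair.
\end{lemma}

\begin{proof}
Let $\lambda_g=\Tr(\Pi_g\phi_{A'})$, and take $T'$ from Lemma \ref{lem:soft}. Then
$$\sum_g\lambda_g\Tr\big(T'\cN(\phi^g)\big)=\Tr\big(T'\cN(\phi)\big)\ge1-\eps-\eta .$$
The terms with $\lambda_g<\eta\alpha_g$ contribute at most $\eta$. So some $g$ has both $\lambda_g\ge\eta\alpha_g$ and $\Tr(T'\cN(\phi^g))\ge1-\eps-2\eta$. For this $g$,
$$\Tr_{A'}(\phi^g_{A'}T')\le\frac{\Tr_{A'}(\Pi_g\phi_{A'}\Pi_g\,T)}{\eta\lambda_g\alpha_g}\le\frac{\id_B}{\eta^2\alpha_g^2K}.\qedhere$$
\end{proof}

\begin{lemma}[Reducing the rank]\label{lem:rank}
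Suppose there is an $(M,\eps)$ code of Schmidt rank at most $\gamma D$, with $\gamma$ an integer. For every $\eta>0$ and $M'\le\eta^3M/(2\gamma)$, there is an $(M',\eps+3\eta)$ code of Schmidt rank at most $D$.
\end{lemma}

\begin{proof}
Split the support of Bob's share into $\gamma$ orthogonal subspaces of dimension at most $D$. Apply Lemma \ref{lem:soft} to each decoding operator, with these subspaces and uniform weights. The resulting tests $T_m$ accept the correct state with probability at least $1-\eps-\eta$, and $\frac1M\sum_mT_m\le\gamma\id/(\eta M)$.

The $T_m$ are block diagonal, and the probability of each block does not depend on $m$. So for some block, replacing the shared state by its normalized projection onto that block keeps the average acceptance probability at least $1-\eps-\eta$. The new state has Schmidt rank at most $D$. Apply Lemma \ref{lem:pack2} with $m$ uniform.
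\end{proof}

\subsection*{Achievability for every Schmidt rank}

\begin{proof}[Proof of Theorem \ref{thm:tradeoff}(a)]
Let $r=\lceil8/\delta\rceil$, $\eta=1/r$ and $K=2^{I^\eps(\cN)}$. Lemma \ref{lem:round} gives an $(\eps+2\eta,K/2)$-pair $(\phi,T)$. Assign the \emph{level} $L-j/r\in[0,L]$ to the eigenvalue $\lambda\theta^{-j}$ of $\phi_{A'}$. An eigenvalue at level $u$ is at least $2^{u-L}$. Hence, for integers $a\ge0$ and $W\ge1$, the part of $\phi$ with levels in $[a,a+W)$ has width $W$ and rank at most $2^{L-a}\le2r^2d\,2^{-a}$.

Put $k=\lceil\log^+(d/D)\rceil$, $t_0=1+\lfloor\log^+(D/d)\rfloor$ and $G=\lceil\log(1+L/t_0)\rceil$. Then $d2^{-k}\le D$ and $d2^{t_0-k}\le2D$. Cover $[0,L]$ by the following bands, each with an integer cost $\gamma_g$:
\begin{itemize}
\item $[i,i+1)$ for $0\le i<k$, with cost $2^{k-i}$;
\item $[k,k+t_0)$, with cost $1$;
\item $[k+2^{i-1}t_0,\ k+2^it_0)$ for $1\le i\le G$, with cost $1$.
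\end{itemize}
Each band $[a,a+W)$ satisfies $d\,2^{W-a}\le2\gamma_gD$. Add the kernel of $\phi_{A'}$ to any one band. Let $S=\sum_g\sqrt{\gamma_g}$ and $\alpha_g=\sqrt{\gamma_g}/S$.

Lemma \ref{lem:band} selects a band with an $(\eps+4\eta,K_g)$-pair, where $K_g=\gamma_gK/(2r^2S^2)$. Apply Proposition \ref{prop:code}(i) with $t=W$. This gives a code with $\lfloor K_g/(8r)\rfloor$ messages, error at most $\eps+5\eta$, and Schmidt rank at most $4r^4d\,2^{W-a}\le8r^4\gamma_gD$. Lemma \ref{lem:rank} then gives Schmidt rank at most $D$, error at most $\eps+8\eta\le\eps+\delta$, and
$$\left\lfloor\frac{K}{2^8r^{10}S^2}\right\rfloor$$
messages. If this number is zero, we use a single message. In either case $C_D^{\eps+\delta}(\cN)\ge\log K-\log(2^9r^{10}S^2)$.

It remains to bound $S$. Write $x=\log d/(1+\log^+(D/d))$. We have $S\le4\cdot2^{k/2}+G+1$ and $2^k\le1+2d/D$. Also $1+L/t_0\le2r(2+x)$, so $G\le2+\log r+\log(2+x)$. Thus $S^2=O(r^2)\cdot2^{\Delta(d,D)}$, which proves the claim.
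\end{proof}

\subsection*{Achievability with a maximally entangled state}

\begin{proof}[Proof of Theorem \ref{thm:mes}(a)]
Take $r,\eta,K$ and $(\phi,T)$ as in the previous proof. Let $n\le rL+2$ be the number of eigenspaces of $\phi_{A'}$. Apply Lemma \ref{lem:soft} to them with uniform weights, to obtain $T'$. Write $\ket\phi=\sum_j\sqrt{\lambda_j}\ket{\phi^j}$, where the $\phi^j$ are maximally entangled on the eigenspaces in the support. Alice and Bob share $\bigotimes_j\phi^j$, which is maximally entangled.

A codeword $x=(j,U)$ consists of an index $j$, drawn with probability $\lambda_j$, and a uniform Weyl operator $U$ on the $j$-th eigenspace. Alice applies $U$ to her half of $\phi^j$ and sends that half. The test $T_x$ is the $j$-th block of $T'$, conjugated by $U^T$, acting on $B$ and Bob's half of $\phi^j$. Then
$$\E\,\Tr(T_x\rho_x)=\Tr\big(T'\cN(\phi)\big)\ge1-\eps-3\eta,\qquad\E\,T_x=\Tr_{A'}(\phi_{A'}T')\otimes\id\le\frac{2rn}{K}\,\id .$$
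Lemma \ref{lem:pack2} gives $\lfloor K/(4r^3n)\rfloor$ messages with error at most $\eps+5\eta$. Finally, $n=O(r^2\log d)$.
\end{proof}

\section{Converse bounds}\label{sec:converse}

The bounds below concern the average success probability. By linearity, they also hold when shared randomness is free.

\subsection*{Description of the channels}

Given positive integers $p_j,q_j$ for $1\le j\le n$, let $A=\bigoplus_jA_j$, where $A_j=P_j\otimes Q_j$, $|P_j|=p_j$ and $|Q_j|=q_j$. Put $Q=\bigoplus_jQ_j$ and $K_j=p_jq_j^2$. Let $y=(y^1,\dots,y^n)$, where the coordinates of the unnormalized vectors $\ket{y^j}\in P_j$ are independent and uniform in $\{\pm1,\pm i\}$. Define
$$V_y=\bigoplus_j\bra{y^j}\otimes\id_{Q_j},\qquad\cN(X)=\E_y\ \ketbra{y}_Y\otimes V_yXV_y^\dagger .$$
Here $Y$ is a classical register that records $y$, and $B=YQ$. Since $\E\ketbra{y^j}=\id_{P_j}$, this is a channel. It measures the $P_j$ and transmits the $Q_j$ without measuring $j$.

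\begin{lemma}\label{lem:value}
$I^0(\cN)\ge2\log\sum_j\sqrt{K_j}$.
\end{lemma}

\begin{proof}
Let $\ket\psi=\sum_j\sqrt{\lambda_j}\ket{\Phi}_{A_jA'_j}$, with each $\Phi$ maximally entangled and $\lambda_j=\sqrt{K_j}/\sum_i\sqrt{K_i}$. Each $\ket{\xi_y}=V_y\ket\psi$ is a unit vector. So $T=\sum_y\ketbra y\otimes\ketbra{\xi_y}$ is a test that accepts $\cN(\psi)$ with certainty. Moreover,
$$\Tr_{A'}\big(\psi_{A'}\ketbra{\xi_y}\big)=\bigoplus_j\frac{\lambda_j}{p_jq_j}\cdot\frac{\lambda_j}{q_j}\,\id_{Q_j}=\Big(\sum_j\sqrt{K_j}\Big)^{-2}\id_Q .\qedhere$$
\end{proof}

\subsection*{Two estimates on the success probability}

Fix a code with $M$ messages. Purifying the encodings gives unit vectors $\psi^m\in A\otimes E\otimes F$, where $F$ is discarded by Alice and $\psi^m_E=\omega$ for all $m$. Since $Y$ is classical, Bob's decoder is a family of measurements $\{\Lambda_{m|y}\}_m$ on $QE$. For a tuple of vectors $\chi=(\chi^m)_m$ in $A\otimes E\otimes F$, define the seminorm
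$$\|\chi\|_*^2=\frac1M\sum_m\E_y\big\|\Lambda_{m|y}^{1/2}V_y\chi^m\big\|^2\ \le\ \max_m\|\chi^m\|^2 .$$
The average success probability is $p=\|\psi\|_*^2$. Squared seminorms add over tuples whose $m$-th vectors are supported on mutually orthogonal subspaces of $F$. These subspaces may depend on $m$.

We shall cut $\psi^m$ into pieces $\chi=(\Pi_A\otimes\Pi_E\otimes\Pi_F)\psi^m$, for projectors on the three registers. Such a piece satisfies $\chi_E\le\Pi_E\omega\Pi_E$ and $\chi_F\le\Pi_F\psi^m_F\Pi_F$. The marginals of $\Pi_E\psi^m$ on $E$ and on $AF$ have the same non-zero spectrum, so also
\begin{equation}\label{eq:weight}
\|\chi\|^2\le\mathrm{rank}(\Pi_A)\,\mathrm{rank}(\Pi_F)\,\|\Pi_E\omega\Pi_E\|_\infty .
\end{equation}

\begin{lemma}\label{lem:two}
Suppose that $\chi^m\in A_j\otimes E'\otimes F$ and $\chi^m_E\le\omega'$ for all $m$, where the subspace $E'\subseteq E$ and the operator $\omega'$ do not depend on $m$. Then
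\begin{align}
\|\chi\|_*^2&\le\frac{K_j\Tr\,\omega'}{M},\label{eq:first}\\
\|\chi\|_*^2&\le\frac{q_j^2\,\Tr\,\omega'}{M}+\bigg(\frac{q_j|E'|}{M}\cdot\frac1M\sum_m\Tr\big[(\chi^m_F)^2\big]\bigg)^{1/2}.\label{eq:second}
\end{align}
\end{lemma}

\begin{proof}
Put $\sigma_{m,y}=\bra{y^j}\chi^m_{P_jQ_jE}\ket{y^j}$, so that $\|\chi\|_*^2=\frac1M\sum_m\E_y\Tr(\Lambda_{m|y}\sigma_{m,y})$. By Fact \ref{fact:std}(i), $\chi^m_{Q_jE}\le q_j\id_{Q_j}\otimes\omega'$. Since $\ketbra{y^j}\le p_j\id$, we get $\sigma_{m,y}\le p_jq_j\id_{Q_j}\otimes\omega'$. Summing over $m$ gives \eqref{eq:first}.

For \eqref{eq:second}, let $X_{ab}$ be the blocks of $\chi^m_{P_jQ_jE}$ in the standard basis of $P_j$. Then
$$\sigma_{m,y}=\chi^m_{Q_jE}+Z_{m,y},\qquad Z_{m,y}=\sum_{a\ne b}\overline{y^j_a}\,y^j_b\,X_{ab}.$$
The first summand contributes at most $q_j^2\Tr\,\omega'/M$. The random variables $\overline{y^j_a}y^j_b$ with $a\ne b$ are orthonormal. Hence
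$$\E_y\|Z_{m,y}\|_2^2\le\Tr\big[(\chi^m_{P_jQ_jE})^2\big]=\Tr\big[(\chi^m_F)^2\big].$$
The operator $Z_{m,y}$ is supported on $Q_j\otimes E'$. For each $y$, the compressions of the $\Lambda_{m|y}$ to this space have squared Hilbert--Schmidt norms summing to at most $q_j|E'|$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection*{Bounded Schmidt rank}

We use Hilbert's inequality \cite[Chapter IX]{HLP}, which states that the matrix $\big(\frac1{v+w+1}\big)_{v,w\ge0}$ has operator norm $\pi$.

\begin{proposition}\label{prop:hankel}
Let $n\ge1$, $\Gamma\ge256n^8$ and $d\ge\Gamma^{2n+1}$ be integers. Take $q_j=\Gamma^j$ and $p_j=\lfloor d/(j^2\Gamma^{2j})\rfloor$. Then $|A|\le d$ and $2^{I^0(\cN)}\ge\frac d2\ln^2(n+1)$. Every code of Schmidt rank at most $\Gamma d$ satisfies
$$\sqrt p\le\sqrt{n/\Gamma}+30\sqrt{d/M}+(d/M)^{1/4}.$$
\end{proposition}

\begin{proof}
We have $p_j\ge1$, $|A_j|\le d/(j^2\Gamma^j)$ and $d/(2j^2)\le K_j\le d/j^2$. Together with Lemma \ref{lem:value}, this gives the first two claims.

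We may take $|E|=D:=\Gamma d$. Order the eigenvectors of $\omega$ and of each $\psi^m_F$ by decreasing eigenvalue, starting at index $1$. The eigenvalue with index $e$ is then at most $1/e$. For $v,w\ge0$, let $E_v$ be spanned by the eigenvectors of $\omega$ with index in $(D\Gamma^{-v-1},D\Gamma^{-v}]$. Let $F^m_w$ be spanned by those of $\psi^m_F$ with index in $[\Gamma^w,\Gamma^{w+1})$. Let $\psi_{j,v,w}$ be the tuple of projections of the $\psi^m$ onto $A_j\otimes E_v\otimes F^m_w$. We divide these terms into three groups.

\head{Terms with $v+w\le j-2$:} These have small norm. Fix $j$ and $v$, and sum over $w\le j-2-v$. By \eqref{eq:weight}, the squared norm for each $m$ is at most
$$\frac{d}{j^2\Gamma^j}\cdot\Gamma^{j-1-v}\cdot\frac{\Gamma^{v+1}}{D}=\frac1{j^2\Gamma}.$$
The pieces for different $(j,v)$ are orthogonal, and there are at most $j$ values of $v$. So this group has seminorm at most $\sqrt{n/\Gamma}$.

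\head{Terms with $v+w\ge j+2$:} For each $j$ we form $j+3$ pieces, indexed by $v=0,\dots,j+2$. For $v\le j+1$, the piece has $E'=E_v$ and contains all $w\ge j+2-v$. The last piece has $E'=\bigoplus_{v'\ge j+2}E_{v'}$ and contains all $w$. In each case $|E'|\le D\Gamma^{-v}$ and $\Tr[(\chi^m_F)^2]\le\Gamma^{v-j-2}$. Thus $q_j|E'|\,\Tr[(\chi^m_F)^2]\le d/\Gamma$, and also $q_j^2\le d/\Gamma$.

By \eqref{eq:second}, each piece has seminorm at most $(d/(\Gamma M))^{1/2}+(d/(\Gamma M))^{1/4}$. There are at most $4n^2\le\Gamma^{1/4}$ pieces. So this group has seminorm at most $\sqrt{d/M}+(d/M)^{1/4}$.

\head{Terms with $|v+w-j|\le1$:} Let $\omega_v$ be the probability of $E_v$ under $\omega$. By \eqref{eq:first}, $\|\psi_{j,v,w}\|_*\le j^{-1}\sqrt{d\,\omega_v/M}$. For given $v,w$ there are at most three values of $j\geq1$, and each is at least $(v+w+1)/3$. We use the triangle inequality for fixed $w$, and orthogonality in $F$ between different $w$. The squared seminorm of this group is then at most
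$$\frac dM\sum_{w\ge0}\bigg(\sum_{v\ge0}\frac{9\sqrt{\omega_v}}{v+w+1}\bigg)^2\le\frac{81\pi^2d}{M},$$
by Hilbert's inequality and $\sum_v\omega_v=1$.

Adding the three seminorms and using $9\pi+1\le30$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tradeoff}(b)]
Let $x=\log d/(1+\log^+(D/d))$. Since
$$\Delta(d,D)\le1+\max\{\log(d/D),\ 2\log\log(2+x)\},$$
it suffices to find a channel for each term of the maximum.

The identity channel in dimension $d$ has $I^0\ge2\log d$. Bob's space has dimension at most $dD$, so $(1-\eps)M\le dD$. This gives a gap of at least $\log(d/D)-O_\eps(1)$.

For the second term, suppose first that $x=O_\eps(1)$. Then a channel with one-dimensional input suffices, by \eqref{eq:dim}. Otherwise take $n=\lfloor x^{1/3}\rfloor$ and $\Gamma=\max\{256n^8,\lceil D/d\rceil\}$. For $x$ large enough,
$$(2n+1)\log\Gamma\le(2n+1)(9+8\log n)\big(1+\log^+(D/d)\big)\le\log d,$$
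and $\sqrt{n/\Gamma}\le\frac12\sqrt{1-\eps}$. Proposition \ref{prop:hankel} now shows that $p\ge1-\eps$ forces $M=O_\eps(d)$, while $2^{I^0(\cN)}\ge\frac d{18}\ln^2x$. The gap is at least $2\log\log(2+x)-O_\eps(1)$.
\end{proof}

\subsection*{Maximally entangled states}

\begin{proof}[Proof of Theorem \ref{thm:mes}(b)]
For $d<256$, a channel with one-dimensional input suffices. Otherwise let $n=\lfloor\frac14\log d\rfloor\ge2$, $q_j=2^j$ and $p_j=\lfloor d/4^j\rfloor$. Then $|A_j|\le d2^{-j}$, $|A|\le d$ and $K_j\ge d/2$. By Lemma \ref{lem:value}, $2^{I^0(\cN)}\ge n^2d/2$.

Consider a code with $\omega=\id_E/D$, for any $D$. Then $\psi^m_{AF}\le\id/D$, so $\psi^m_F\le(d/D)\id$. For $0\le w<n$, let $F^m_w$ be the spectral subspace of $\psi^m_F$ for the interval $(2^{-w-1}d/D,\ 2^{-w}d/D]$. Let $F^m_n$ be the spectral subspace for $[0,2^{-n}d/D]$. Let $\psi_{j,w}$ be the tuple of projections of the $\psi^m$ onto $A_j\otimes E\otimes F^m_w$. Fix an integer $c\ge1$.

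\head{Terms with $w\le j-c$:} Here $w<n$. Let $f^m_w$ be the probability of $F^m_w$ under $\psi^m_F$. By \eqref{eq:weight},
$$\|\psi^m_{j,w}\|^2\le2^{-j}|F^m_w|\,d/D\le2^{w+1-j}f^m_w .$$
Summing over $j\ge w+c$ and then over $w$ shows that these terms together have squared norm at most $2^{2-c}$.

\head{Terms with $w=j+i$ and $i>-c$:} Let $\lambda_j$ be the probability of $A_j$, averaged over $m$. The piece $\chi=\psi_{j,j+i}$ satisfies $\frac1M\sum_m\Tr[(\chi_F^m)^2]\le\lambda_j2^{-j-i}d/D$. For fixed $i$, different $j$ give pieces that are orthogonal in $F$. By \eqref{eq:second} with $E'=E$,
$$\Big\|\sum_j\psi_{j,j+i}\Big\|_*^2\le\sum_{j=1}^n\bigg(\frac{4^j}M+\sqrt{\frac{2^{-i}\lambda_jd}{M}}\bigg)\le\frac{4^{n+1}}{3M}+\sqrt{\frac{2^{-i}nd}{M}} .$$
At most $2n$ values of $i$ occur. We have $(2n)^24^{n+1}/3\le n16^n\le nd$ and $\sum_{i>-c}2^{-i/4}\le6\cdot2^{c/4}$. The triangle inequality over $i$ therefore gives
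$$\sqrt p\le2^{1-c/2}+\sqrt{nd/M}+6\,(2^cnd/M)^{1/4}.$$
Choose $c$ so that $2^{1-c/2}\le\frac12\sqrt{1-\eps}$. Then $p\ge1-\eps$ forces $M=O_\eps(nd)$. The gap is at least $\log n-O_\eps(1)=\log\log d-O_\eps(1)$.
\end{proof}

\subsection*{Conclusion}

The rate of position-based decoding can be achieved with a single copy of a rounded input state and a short ladder state. For fixed error parameters, $\Delta(d,D)$ gives the worst-case price of limiting the Schmidt rank, and $\log\log d$ the worst-case price of using only maximally entangled states, both up to additive constants. We have not optimized the dependence on $\delta$ in Theorems \ref{thm:tradeoff} and \ref{thm:mes}. We also do not know whether the factor $\log\log(4/\delta)$ in Theorem \ref{thm:main}(a) is necessary.

\end{document}
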